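\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}

\title{Selgrade's theorem for projective actions of algebraic groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew product flows with compact chain transitive base and with a real linear algebraic structure group are shown to have a finest Morse decomposition whenever the fiber is a compact semialgebraic invariant set in the projective space of a representation. A sharp bound for the number of Morse sets is given. If the unipotent radical is abelian, as it is for affine flows, or if the group is complex, the attractors, the Morse sets and their order are determined from a convex spectrum and a reduction of the structure group, neither of which depends on the fiber. For reductive groups the attractors are determined for every continuous action on a compact metric space.
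\end{abstract}

\section{Introduction}

A linear flow over a chain transitive base has finitely many chain recurrent components on the projective bundle, and each of them is a bundle. This is the theorem of Selgrade \cite{Sel}. The same cocycle acts on many other compact spaces. The purpose of this paper is to extend the theorem to such fibers without assuming that the structure group is semisimple or that it acts transitively.

For flag bundles of semisimple groups the theory is well developed. Braga Barros and San Martin \cite{BSM} and Patr\~{a}o and San Martin \cite{PSM} determined the finest Morse decomposition. Patr\~{a}o, San Martin and Seco \cite{PSS} expressed it through a reduction of the structure group, and San Martin and Seco \cite{SS} related it to a vector valued Morse spectrum. In these papers the fiber is homogeneous, so that small jumps in the fiber can be produced by the group. Colonius and Santana \cite{CS} studied a situation in which both semisimplicity and homogeneity fail, namely affine flows on the projective Poincar\'{e} bundle; see also \cite{Col,CS2}. They lift the affine flow to a linear flow and show that exactly one Morse set is not contained in the equator.

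This lift relies on the fiber being a whole projective space. Other compactifications, such as weighted projective spaces, products or blow-ups, are proper subvarieties $X$ of a projective space. Then Selgrade's theorem for the ambient space does not show that the flow on $X$ has finitely many chain recurrent components, because its chains may leave $X$. In fact, the two decompositions can differ (Example \ref{ex:product}).

We consider flows on $B\times X$ given by a cocycle with values in a real linear algebraic group $G$, where $B$ is compact and chain transitive. The fiber $X$ is called projective if it is a compact semialgebraic invariant set in the projective space of a rational representation. It may be singular and may contain infinitely many orbits. Let $\fa$ be the Lie algebra of a maximal split torus of $G$. We attach to the cocycle a compact convex set $\Lambda\subset\fa$, its spectrum, and an invariant principal bundle $Q\subset B\times G$ with structure group $Z$. These objects do not depend on $X$.

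There are two main results. Theorem \ref{thm:finite} holds for every $G$ and every projective $X$. It states that the flow has a finest Morse decomposition, and that the number of Morse sets is at most the number of connected components of the fixed point set of $\exp\fa$ in $X$. For every $G$ and $X$ this bound is attained. Theorem \ref{thm:main} determines all attractors. They are the bundles associated with $Q$ whose fiber is a $Z$-invariant common attractor of the commuting autonomous flows $\exp(tH)$, $H\in\Lambda$, with a common complementary repeller. This is proved for projective $X$ when the unipotent radical of $G$ is abelian or $G$ is complex, and for every compact metric $G$-space when $G$ is reductive. For projective $X$ the Morse sets and their order are then read off from a finite graph. For real groups with nonabelian unipotent radical we leave this exact description open.

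As a consequence, for an affine flow with linear part in a reductive group, the number, the fibers and the order of the Morse sets on any projective fiber are independent of the inhomogeneous term. Another consequence is that a fiberwise holomorphic flow on $B\times X$, where $X$ is a complex projective manifold with $b_1(X)=0$, has at most $\sum_i b_i(X)$ chain recurrent components.

Several ideas are taken from earlier work. Chains are encoded by semigroups as in \cite{BSM,PSM}. The set $\Lambda$ is a version of the spectrum in \cite{SS}, and its convexity is proved by a general position argument of the kind used by Abels, Margulis and Soifer \cite{AMS} and Benoist \cite{Ben}. For semisimple groups, $Q$ is a form of the block reduction in \cite{PSS}. The role of the hyperbolic Jordan component was shown for flag manifolds by Ferraiol, Patr\~{a}o and Seco \cite{FPS}. The two steps which replace homogeneity and semisimplicity are a uniqueness property of attractors with a given trapping region (Lemma \ref{lem:unique}) and the removal of all but boundedly many unipotent factors from a long trajectory (Lemma \ref{lem:sparse}).

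Section \ref{sec:pre} recalls the required facts on flows and algebraic groups. Sections \ref{sec:spec} and \ref{sec:red} construct the spectrum and the reduction. Section \ref{sec:attr} compares the attractors of the skew product with those of one parameter groups. The two main theorems are proved in Sections \ref{sec:finite} and \ref{sec:main}. Section \ref{sec:ex} contains the applications to affine flows, holomorphic flows and control systems, followed by examples.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation and lists the standard facts used later.

\subsection{Flows on metric spaces}

Let $\Phi$ be a flow, or the group of iterates of a homeomorphism, on a compact metric space $Y$. Chains, chain limit sets $\Omega(y)$, chain recurrent components and Morse decompositions are defined as in \cite[Section 2.1]{CS}. A finest Morse decomposition exists precisely when there are finitely many chain recurrent components, and then it consists of them.

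Two disjoint closed invariant sets $Y^+$ and $Y^-$, possibly void, form an attractor-repeller pair, briefly a \emph{pair}, if $\Phi_ty$ approaches $Y^+$ for $t\to\infty$, uniformly on compact subsets of $Y\setminus Y^-$. Equivalently,
\begin{equation}\label{eq:pair}
t_k\to\infty,\quad y_k\to y\notin Y^-,\quad \Phi_{t_k}y_k\to y'\qquad\text{imply}\qquad y'\in Y^+ .
\end{equation}
It is also equivalent that $\alpha(y)\subset Y^-$ and $\omega(y)\subset Y^+$ for all $y\notin Y^+\cup Y^-$. Time reversal interchanges the attractor $Y^+$ and the repeller $Y^-$. For these equivalences and the following facts see \cite{Con,Sal,CK14}.

(C1) A closed invariant set disjoint from one member of a pair is contained in the other. In particular, each member determines the other.

(C2) If $N$ is compact and $\Phi_1N\subset\inn N$, there is a pair with $Y^+\subset\inn N$ and $Y^-\cap N=\varnothing$. Every pair arises in this way. A flow and its time one map have the same pairs.

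(C3) A point is chain recurrent if and only if it lies in $Y^+\cup Y^-$ for every pair. For such a point $y$, one has $y'\in\Omega(y)$ if and only if every attractor containing $y$ contains $y'$.

(C4) Suppose that there are finitely many chain recurrent components. Then the pairs correspond bijectively to the families $\mathcal F$ of components with the following property: if $\alpha(y)$ lies in a member of $\mathcal F$, so does $\omega(y)$. Here $y\in Y^+$ if and only if $\alpha(y)$ lies in a member of $\mathcal F$, and $y\in Y^-$ if and only if $\omega(y)$ lies in none.

\subsection{Algebraic groups}

Throughout, $G$ is the identity component of the group of real points of a linear algebraic group. Identity components are denoted by a superscript $0$. A subgroup is called algebraic if it is open in the real points of its Zariski closure. Write $G=L\ltimes U$, where $L$ is reductive and $U$ is the unipotent radical with Lie algebra $\fu$, and let $\pi:G\to L$ be the projection.

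Fix an Iwasawa decomposition $L=KAN^+$. Thus $A=\exp\fa$ is the identity component of a maximal split torus. Let $\fa^+$ be the closed positive Weyl chamber, $N^-$ the group opposite to $N^+$, and $M$ and $C$ the centralizers of $A$ in $K$ and in $G$, respectively. The Cartan projection $\kappa:G\to\fa^+$ is defined by $\pi(g)\in K\exp(\kappa(g))K$. For a Euclidean norm invariant under the Weyl group it satisfies
\begin{equation}\label{eq:kappa}
\|\kappa(g_1gg_2)-\kappa(g)\|\le\|\kappa(g_1)\|+\|\kappa(g_2)\| .
\end{equation}
For the next facts we refer to \cite{BT,BQ}, \cite[Proposition 2.1.8]{CGP} and \cite[Chapter 3]{Zim}.

(G1) Every $g\in G$ has a Jordan decomposition $g=g_eg_hg_u$ into commuting elliptic, hyperbolic and unipotent factors. The factor $g_h$ is conjugate to $\exp\lambda(g)$, where $\lambda(g)=\lim_{m\to\infty}\kappa(g^m)/m$, and to no other element of $\exp\fa^+$. If $g$ lies in an algebraic subgroup $S$, then $g_h\in S^0$. If, in addition, $A\subset S$, then $g_h$ is conjugate in $S^0$ to an element of $A$.

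(G2) For $H\in\fa$ let $Z_H$ be its centralizer in $G$. Let $P_H^+$ and $P_H^-$ be the connected subgroups whose Lie algebras are the sums of the eigenspaces of $\mathrm{ad}\,H$ with eigenvalues $\ge0$ and $\le0$, respectively. The group $C/C^0$ is finite, and $P_H^-CP_H^+$ is open and dense in $G$.

(G3) The group $G$ acts through $\pi$ on the flag manifold $\mathbb F=L/MAN^+=K/M$ with origin $\xi_0$, and $N^-\xi_0$ is open and dense. The Iwasawa cocycle $\sigma:G\times\mathbb F\to\fa$ is defined by $\pi(g)k\in K\exp(\sigma(g,k\xi_0))N^+$ for $k\in K$. It satisfies $\sigma(g'g,\xi)=\sigma(g',g\xi)+\sigma(g,\xi)$ and vanishes on $K\times\mathbb F$. If $g\xi=\xi$, then $g_h$ is conjugate to $\exp\sigma(g,\xi)$.

(G4) Let $W$ be a finite dimensional rational real representation of $G$. Then $\fa$ is diagonalizable on $W$. The orbits in $\PP W$ of an algebraic subgroup $S$ are locally closed, and hence the orbit maps $S\to Sy$ are open.

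\subsection{Skew product flows}

Let $\theta$ be a chain transitive flow on a compact metric space $B$. Then $B$ is connected and $\theta_1$ is chain transitive; cf. \cite[Theorem 2.7.18]{AN}. Let $\varphi:\R\times B\to G$ be continuous with $\varphi(t+s,b)=\varphi(t,\theta_sb)\varphi(s,b)$. For every $G$-space $X$, including $G$ itself with left multiplication, we obtain the flow
\[
\Phi_t(b,x)=(\theta_tb,\varphi(t,b)x)\quad\text{on }B\times X .
\]
Connectedness of $G$ is no restriction, since $\varphi(0,b)$ is the identity.

\begin{definition}
A projective $G$-space is a nonvoid compact semialgebraic $G$-invariant subset of $\PP W$, where $W$ is a rational representation of $G$.
\end{definition}

On $\PP W$ we use the metric $d([v],[w])=\min\|v\pm w\|$ for unit vectors $v,w$. From now on we assume that $X$ is a projective $G$-space, or that $G$ is reductive and $X$ is a compact metric space with a continuous action of $G$.

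\section{The spectrum}\label{sec:spec}

In this section we define the spectrum and show that its elements are realized exactly by periodic chains in the group.

Give $G$ a complete Riemannian metric. An \emph{$\varepsilon$-word} of length $n\geq1$ consists of points $b_0,\dots,b_n\in B$ and letters $g_0,\dots,g_{n-1}\in G$ with
\[
d(\theta_1b_j,b_{j+1})<\varepsilon\quad\text{and}\quad d(g_j,\varphi(1,b_j))<\varepsilon\quad\text{for }0\le j<n .
\]
Its product is $g=g_{n-1}\cdots g_0$. It is \emph{closed at $b$} if $b_0=b_n=b$.

\begin{definition}
The spectrum $\Lambda\subset\fa^+$ is the set of all limits of sequences $\kappa(g^{(k)})/n_k$, where $g^{(k)}$ is the product of an $\varepsilon_k$-word of length $n_k$, with $\varepsilon_k\to0$ and $n_k\to\infty$.
\end{definition}

\begin{lemma}\label{lem:real}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $b\in B$ and $H\in\fa$ has distance less than $\delta$ from the convex hull of $\Lambda$, there is a closed $\varepsilon$-word at $b$, of some length $n$, whose product has hyperbolic part conjugate to $\exp(nH)$.
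\end{lemma}

\begin{proof}
The letters of $\varepsilon/2$-words lie in a compact set. Hence there is a neighborhood $O$ of the identity such that replacing every letter $g_j$ of an $\varepsilon/2$-word by an element of $Og_jOO$ gives an $\varepsilon$-word. Let $O_K\subset O\cap K$ be a symmetric open neighborhood of the identity in $K$ which is invariant under conjugation in $K$. Choose $\delta$ such that $k\exp(H')k^{-1}\in O$ for all $k\in K$ and $\|H'\|<3\delta$.

\textbf{Step 1:} There is $c>0$ such that for all $g\in G$ and $\xi\in\mathbb F$ some $w\in O_K$ satisfies
\begin{equation}\label{eq:generic}
\|\sigma(g,w\xi)-\kappa(g)\|\le c .
\end{equation}
Since $N^-\xi_0$ is dense and $\mathbb F$ is compact, $\mathbb F=O_KD\xi_0$ for a compact set $D\subset N^-$. Write $\pi(g)=kak'$ with $a=\exp\kappa(g)$, and choose $w\in O_K$ with $k'w\xi=\nu\xi_0$, $\nu\in D$. Then
\[
\sigma(g,w\xi)=\sigma(a,\nu\xi_0)=\kappa(g)+\sigma(a\nu a^{-1},\xi_0)-\sigma(\nu,\xi_0).
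\]
This gives (\ref{eq:generic}), because $a\nu a^{-1}$ stays bounded for $a\in\exp\fa^+$ and $\nu\in D$.

\textbf{Step 2:} By chain transitivity and compactness, any two points of $B$ are joined by an $\varepsilon/2$-word of uniformly bounded length. By (\ref{eq:kappa}), every point of $\Lambda$ is therefore a limit of vectors $\kappa(g)/n$ for closed $\varepsilon/2$-words at $b$ with $n\to\infty$. Thus there is a finite list of such words, with repetitions, having products $\gamma_i$ and lengths $n_i>c/\delta$, such that
\[
\Big\|\frac{\sum_i\kappa(\gamma_i)}{\sum_in_i}-H\Big\|<2\delta .
\]
Starting from any flag, apply this list periodically, and insert before each $\gamma_i$ an element $w$ satisfying (\ref{eq:generic}) for the current flag. By compactness of $\mathbb F$, the flags $\xi$ and $\xi'$ reached after two different numbers of complete runs satisfy $w'\xi'=\xi$ with $w'\in O_K$, where $\xi$ is the earlier one. The part between them, followed by $w'$, is a closed word of some length $n$. Its product $\gamma$ fixes $\xi$, and $H':=H-\sigma(\gamma,\xi)/n$ has norm less than $3\delta$.

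\textbf{Step 3:} Multiply each letter on the right by $k\exp(H')k^{-1}$, where $k\xi_0$ is the flag to which this letter is applied. This does not change the sequence of flags, and it adds $H'$ to the cocycle at each step. The result is a closed $\varepsilon$-word whose product $g$ satisfies $g\xi=\xi$ and $\sigma(g,\xi)=nH$. Now (G3) applies.
\end{proof}

\begin{proposition}\label{prop:spec}
The spectrum is nonvoid, compact and convex, and it depends only on $\pi\circ\varphi$. For every $\eta>0$ there are $\varepsilon>0$ and $n_0$ such that the product $g$ of an $\varepsilon$-word of length $n$ satisfies
\[
\dist(\kappa(g)/n,\Lambda)\le\eta\ \text{ if }n\ge n_0,\qquad
\dist(\lambda(g)/n,\Lambda)\le\eta\ \text{ if the word is closed.}
\]
\end{proposition}

\begin{proof}
By (\ref{eq:kappa}) the vectors $\kappa(g)/n$ for $1$-words are bounded. Together with the definition, this shows that $\Lambda$ is nonvoid and compact and gives the first estimate. The second follows by applying the first to the powers of a closed word. Since $\kappa$ factors through $\pi$, only $\pi\circ\varphi$ matters.

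Let $H$ be in the convex hull of $\Lambda$, so that $H\in\fa^+$. For every $\varepsilon$, Lemma \ref{lem:real} gives a closed $\varepsilon$-word with $\lambda(g)=nH$. Then $\kappa(g^m)/(mn)\to H$, and hence $H\in\Lambda$.
\end{proof}

\section{Reduction of the structure group}\label{sec:red}

In this section the cocycle is reduced to a group generated, up to finite index, by the centralizers of the elements of $\Lambda$.

Call a linear form on $\fa$ \emph{neutral} if it vanishes at some point of $\Lambda$. By convexity, every other linear form has constant sign on $\Lambda$. Let $\Theta$ be the set of neutral simple roots of $L$. Denote by $P_\Theta^\pm$ the corresponding opposite parabolic subgroups of $L$, by $L_\Theta$ their intersection, and by $\fn_\Theta$ the Lie algebra of the unipotent radical of $P^+_\Theta$. All roots of $\fn_\Theta$ are positive on $\Lambda$. Let $\fu_0$ be the smallest $L_\Theta$-invariant subalgebra of $\fu$ containing the weight spaces of all neutral weights of $\fu$, and put
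\[
\widehat Z=L_\Theta\ltimes\exp\fu_0 .
\]
A root which vanishes at $H\in\fa^+$ is a combination of simple roots vanishing at $H$. Moreover, $L_\Theta=ML_\Theta^0$, and $M$ preserves all weight spaces. It follows that
\begin{equation}\label{eq:gen}
\widehat Z=C\widehat Z^0,\qquad \widehat Z^0\text{ is generated by the groups }Z_H^0,\ H\in\Lambda .
\end{equation}

We use the following theorem of Bochi and Gourmelon \cite{BG}, in the form given in \cite[Theorem 2.2]{BPS}. Suppose that, for a linear flow over a compact base, the ratio of the second to the first singular value decays exponentially, uniformly in the base point. Then there is a continuous invariant splitting into a line bundle and a hyperplane bundle which it dominates exponentially. The lines are limits of images of top singular directions, and the hyperplanes are limits of orthogonal complements of top singular directions.

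\begin{theorem}\label{thm:red}
There are an open subgroup $Z$ of $\widehat Z$, depending only on $\pi\circ\varphi$, and a closed, connected, $\Phi$-invariant set $Q\subset B\times G$ which is a locally trivial principal $Z$-bundle over $B$ under right multiplication. Furthermore, let $Q_0\subset Q$ and $D\subset Z$ be compact. For $n$ large enough, every element
\begin{equation}\label{eq:z}
z=wq'^{-1}\varphi(n,b)q\in Z\quad\text{with }w\in D\text{ and }(b,q),(\theta_nb,q')\in Q_0
\end{equation}
has the following properties.

(i) $\pi(z)\in(K\cap Z)\exp(\kappa(z))(K\cap Z)$.

(ii) The hyperbolic part $z_h$ is conjugate in $Z$ to $\exp\lambda(z)$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} We reduce to $G_1=L_\Theta U$. If $\fn_\Theta=0$, take $Q_1=B\times G$; then (\ref{eq:cartan}) below is trivial. Otherwise let $\ell=\bigwedge^{\dim\fn_\Theta}\fn_\Theta$, a line in an exterior power of the adjoint representation of $L$. Its stabilizer is $P_\Theta^+$. Denote its weight by $\omega$.

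The $L$-module generated by $\ell$ is $E=\ell\oplus E'$, where the hyperplane $E'$ has stabilizer $P_\Theta^-$. Every weight of $E'$ is $\omega$ minus a nonvoid sum of roots of $\fn_\Theta$. For each root $\alpha$ of $\fn_\Theta$ the weight $\omega-\alpha$ occurs, since the root space of $-\alpha$ does not stabilize $\ell$. Let $G$ act through $\pi$, and use a $K$-invariant inner product for which $\fa$ acts symmetrically.

By Proposition \ref{prop:spec}, $\alpha(\kappa(\varphi(t,b)))$ grows at least linearly in $t$ for these roots, uniformly in $b$. The theorem of Bochi and Gourmelon gives a dominated splitting $E=\ell_b\oplus E'_b$ with $\ell_b\in K\ell$ and $E'_b\in KE'$. By the Bruhat decomposition, $g\ell\not\subset E'$ holds for $g\in L$ if and only if $g\in P_\Theta^-P_\Theta^+$. Thus the complementary pairs in $K\ell\times KE'$ form a single open $L$-orbit, homeomorphic to $L/L_\Theta$. Therefore
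\[
Q_1=\{(b,q)\in B\times G\mid q\ell=\ell_b,\ qE'=E'_b\}
\]
is an invariant principal $G_1$-bundle.

Consider $z$ as in (\ref{eq:z}), but for compact subsets of $Q_1$ and $G_1$. For large $n$, domination gives
\begin{equation}\label{eq:dom}
\|z|_{E'}\|<\|z|_\ell\| .
\end{equation}
The Cartan decomposition of $L_\Theta$ gives $\pi(z)=k\exp(H)k'$ with $k\in K\cap L_\Theta$, $k'\in(K\cap L_\Theta)^0$, and $\alpha(H)\ge0$ for $\alpha\in\Theta$. Applying (\ref{eq:dom}) to the weight $\omega-\alpha$ shows that $\alpha(H)>0$ for each root of $\fn_\Theta$. Hence $H\in\fa^+$, that is,
\begin{equation}\label{eq:cartan}
\pi(z)\in(K\cap L_\Theta)\exp(\kappa(z))(K\cap L_\Theta)^0 .
\end{equation}

\textbf{Step 2:} We reduce the unipotent part. Let $\fu=\fu^1\supset\fu^2\supset\cdots$ be the lower central series and put $G_j=L_\Theta\exp(\fu_0+\fu^j)$. Suppose that an invariant principal $G_j$-bundle $Q_j\subset Q_1$ has been found. The space $G_j/G_{j+1}$ is the vector space
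\[
E_j=(\fu_0+\fu^j)/(\fu_0+\fu^{j+1}),
\]
on which $g\in G_j$ acts affinely with linear part $\Ad\pi(g)$. No weight of $E_j$ is neutral. Hence $E_j=E_j^+\oplus E_j^-$ according to the sign of the weights on $\Lambda$. Both summands are invariant under $M$ and under the centralizer in $L$ of each $H\in\Lambda$, and so under $L_\Theta$.

The affine bundle $Q_j/G_{j+1}$ is therefore the fiber product of two affine bundles. By (\ref{eq:cartan}), (\ref{eq:kappa}) and Proposition \ref{prop:spec}, for large $n$ the map $\Phi_n$ uniformly contracts the fibers of one of them and $\Phi_{-n}$ those of the other. Continuous sections of an affine bundle exist and form a complete metric space. The contraction principle yields a unique $\Phi_n$-invariant continuous section of $Q_j/G_{j+1}$, just as for the uniformly hyperbolic affine flows in \cite[Section 5]{CS}. By uniqueness it is invariant under the flow. Its preimage $Q_{j+1}\subset Q_j$ is an invariant principal $G_{j+1}$-bundle. After finitely many steps we reach an invariant principal $\widehat Z$-bundle $\widehat Q$.

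\textbf{Step 3:} The space $\widehat Q/\widehat Z^0\cong Q_1/G_1^0$ is a finite principal covering of the connected space $B$, and it depends only on $\pi\circ\varphi$. Its components are finite in number, open, invariant under the flow, and project onto $B$. Let $Q\subset\widehat Q$ be the preimage of one component and $Z$ its stabilizer in $\widehat Z$.

Since $\pi(z)$, $A$ and $(K\cap L_\Theta)^0$ lie in $Z$, assertion (i) follows from (\ref{eq:cartan}). By (G1), $z_h$ is conjugate in $Z^0$ to some $\exp H$. Using the Weyl group of $L_\Theta$ we arrange that $\alpha(H)\ge0$ for $\alpha\in\Theta$. The eigenvalues of $z$ on $\ell$ and on $E'$ have the same moduli as those of $\exp H$. So (\ref{eq:dom}) gives $\alpha(H)>0$ for the roots of $\fn_\Theta$, and $H=\lambda(z)$.
\end{proof}

We fix $Q$ and $Z$ and record two further properties.

\begin{lemma}\label{lem:Q}
(i) Let $n_k\to\infty$, let $(\theta_{n_k}b,q_k)\to(b,q)$ in $Q$ and $w_k\to1$ in $Z$, and put $z_k=w_kq_k^{-1}\varphi(n_k,b)q$. Then $qz_kq^{-1}$ is the product of a closed $\varepsilon_k$-word at $b$ with $\varepsilon_k\to0$. For large $k$ the hyperbolic part of $z_k$ is conjugate in $Z$ to $\exp(n_kH_k)$, where $\dist(H_k,\Lambda)\to0$.

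(ii) A nonvoid closed $Z^0$-invariant subset of $Q$ which is mapped into its interior by $\Phi_1$ or by $\Phi_{-1}$ equals $Q$.
\end{lemma}

\begin{proof}
(i) Follow the trajectory of $b$ up to time $n_k$, replace the last point by $b$, and multiply the last letter on the left by $qw_kq_k^{-1}$, which tends to $1$. This is the required word. Now use Theorem \ref{thm:red}(ii) and Proposition \ref{prop:spec}.

(ii) Closed chains of $\theta_1$ with small jumps lift to chains with small jumps in the finite covering $\widetilde B=Q/Z^0$. Such a lift leads from a given point $\tilde b$ to $\tilde b\gamma$ with $\gamma\in Z/Z^0$. Its translates by the powers of $\gamma$ form a closed chain. Thus every point of $\widetilde B$ is chain recurrent for $\Phi_1$, and then also for $\Phi_{-1}$. If a closed set is mapped into its interior, none of its boundary points is chain recurrent. So the image of the given set in $\widetilde B$ has no boundary, and the assertion follows because $\widetilde B$ is connected.
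\end{proof}

\section{Attractors and one parameter groups}\label{sec:attr}

In this section we associate with every attractor of $\Phi$ a common attractor of the flows $\exp(tH)$, $H\in\Lambda$. For $H\in\fa$, a pair for the flow $\exp(tH)$ on $X$ is called an \emph{$H$-pair}. This notion does not change if $H$ is multiplied by a positive number.

\begin{lemma}\label{lem:open}
Let $(Y^+,Y^-)$ be an $H$-pair.

(i) The set $Y^\pm$ is invariant under $P_H^\pm$. In particular, both sets are invariant under $Z_H^0$, which contains $C^0$ and $A$.

(ii) There is a neighborhood $V$ of $H$ in $\fa$ such that $\exp(tH')x$ approaches $Y^+$ for $t\to\infty$, uniformly for $H'\in V$ and for $x$ in compact subsets of $X\setminus Y^-$. In particular, $(Y^+,Y^-)$ is an $H'$-pair for all $H'\in V$.
\end{lemma}

\begin{proof}
(i) If $p\in P_H^+$ is close to the identity, so is $p_t=\exp(-tH)p\exp(tH)$ for all $t\ge0$. For $y\in Y^+$ the points $\exp(-tH)py=p_t\exp(-tH)y$ then stay in a compact set disjoint from $Y^-$. Applying $\exp(tH)$ and letting $t\to\infty$ gives $py\in Y^+$. These elements $p$ generate $P_H^+$. For $Y^-$ reverse time.

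(ii) By (C2) there is a compact neighborhood $N$ of $Y^+$, disjoint from $Y^-$, with $\exp(H)N\subset\inn N$. Choose a closed ball $V_1$ around $H$ with $\exp(V_1)N\subset N$. The compact set $N_1=\exp([0,1]V_1)N$ is disjoint from $Y^-$ by (i), and it contains $\exp(tV_1)N$ for all $t\ge0$. Let $V$ be the concentric ball of half the radius.

Given a compact set $D\subset X\setminus Y^-$ and a neighborhood $O$ of $Y^+$, choose $s$ with $\exp(sH)D\subset N$ and $\exp(sH)N_1\subset O$. For large $t$ and all $H'\in V$ we can write $tH'=sH+(t-2s)H''+sH$ with $H''\in V_1$. Hence $\exp(tH')D\subset O$.
\end{proof}

Let $N\subset X$ be compact. We say that closed sets $Y^+,Y^-$ are \emph{adapted to $N$} if some $c\in G$ satisfies
\begin{equation}\label{eq:adapt}
cY^+\subset\inn N\quad\text{and}\quad cY^-\cap N=\varnothing .
\end{equation}
The set of these $c$ is open.

\begin{lemma}\label{lem:exist}
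If $gN\subset\inn N$ and $g_h=c\exp(H)c^{-1}$, there is an $H$-pair satisfying (\ref{eq:adapt}) with this element $c$.
\end{lemma}

\begin{proof}
We may assume $c=1$. The inclusion $gN\subset\inn N$ persists under small perturbations of $g$ and holds for its powers.

If $G$ is reductive, so is the common centralizer of $g_e$ and $g_h$. If $g_u\neq1$, the Jacobson--Morozov theorem embeds $e=\log g_u$ in an $\mathfrak{sl}_2$-triple $(e,h,f)$ in the Lie algebra of this centralizer. The elements $\exp(e-\eta f)$, $\eta>0$, are elliptic and tend to $g_u$ for $\eta\to0$. So for reductive $G$ we can achieve $g_u=1$ without changing $g_h$.

For arbitrary $G$, the elements of finite order are dense in the compact abelian group topologically generated by $g_e$. We perturb $g_e$ in this group and pass to a power, which replaces $H$ by a positive multiple. Thus we may assume that $g=\exp(H)u$, where $u$ is unipotent and commutes with $H$, and $u=1$ if $G$ is reductive.

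Let $(Y^+,Y^-)$ be the pair for $g$ given by (C2). By the argument for Lemma \ref{lem:open}(i), both sets are invariant under the connected group $\exp(\R H)$, since it commutes with $g$. If $u=1$, we are done.

Otherwise $X\subset\PP W$. For $x=[v]\in X$ let $v^+$ and $v^-$ be the nonzero components of $v$ with the largest and the smallest eigenvalue of $H$. Then $x^\pm=[v^\pm]=\lim_{t\to\pm\infty}\exp(tH)x$. Since $u^n$ is polynomial in $n$,
\[
\lim_{n\to\infty}g^nx=\lim_{n\to\infty}[u^nv^+]=\lim_{n\to-\infty}[u^nv^+]=\lim_{n\to-\infty}g^nx^+ .
\]
If $x\notin Y^-$, this limit lies in $Y^+$, and therefore $x^+\in Y^+$. In the same way $x\notin Y^+$ implies $x^-\in Y^-$. Thus $(Y^+,Y^-)$ is an $H$-pair.
\end{proof}

Different elements $g$ with $gN\subset\inn N$ have, in general, different attractors. The next lemma and its consequence show how these are related.

\begin{lemma}\label{lem:unique}
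If two $H$-pairs $(Y_1^+,Y_1^-)$ and $(Y_2^+,Y_2^-)$ are adapted to the same set $N$, then $Y_1^\pm=mY_2^\pm$ for some $m\in C$.
\end{lemma}

\begin{proof}
By (G2), the corresponding elements $c_1,c_2$ in (\ref{eq:adapt}) can be chosen such that
\[
c_1^{-1}c_2\in P_H^-mP_H^+\quad\text{and}\quad c_2^{-1}c_1\in P_H^-m'P_H^+\quad\text{with }m,m'\in C .
\]
The sets $c_2Y_2^+$ and $c_1Y_1^-$ are disjoint. By Lemma \ref{lem:open}(i), so are $mY_2^+$ and $Y_1^-$. Since $(mY_2^+,mY_2^-)$ is an $H$-pair, (C1) gives $mY_2^+\subset Y_1^+$. By symmetry $m'Y_1^+\subset Y_2^+$, and hence
\[
mm'Y_1^+\subset mY_2^+\subset Y_1^+ .
\]
Some positive power of $mm'$ lies in $C^0$ and maps $Y_1^+$ onto itself. So these inclusions are equalities. By (C1) the repellers agree as well.
\end{proof}

\begin{proposition}\label{prop:cont}
Let $V\subset\fa$ be connected, and suppose that for every $H\in V$ some $H$-pair is adapted to $N$. If $H_0\in V$, then every $H_0$-pair adapted to $N$ is an $H$-pair for all $H\in V$.
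\end{proposition}

\begin{proof}
Fix such a pair $(Y^+,Y^-)$ and let $V'$ be the set of $H\in V$ for which it is an $H$-pair. By Lemma \ref{lem:open}(ii), $V'$ is open in $V$. Let $H\in V$ lie in the closure of $V'$, and take an $H$-pair $(Y_1^+,Y_1^-)$ adapted to $N$. For $H'\in V'$ close to $H$ both pairs are $H'$-pairs. Lemma \ref{lem:unique} gives $Y^\pm=mY_1^\pm$ with $m\in C$, so $H\in V'$. Hence $V'=V$.
\end{proof}

\begin{definition}
A $\Lambda$-pair is a pair of $Z$-invariant subsets of $X$ which is an $H$-pair for every $H\in\Lambda$. For a closed $Z$-invariant set $Y\subset X$ the associated bundle is
\[
[Y]=\{(b,qy)\mid(b,q)\in Q,\ y\in Y\}\subset B\times X .
\]
\end{definition}

The set $[Y]$ is compact and $\Phi$-invariant, and it is a locally trivial bundle with fiber $Y$. By (\ref{eq:gen}) and Lemma \ref{lem:open}(i), a common $H$-pair for all $H\in\Lambda$ is automatically $Z^0$-invariant. So the invariance condition concerns only the finite group $Z/Z^0$.

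\begin{proposition}\label{prop:incl}
For every pair $(\mathcal Y^+,\mathcal Y^-)$ of $\Phi$ on $B\times X$ there is a $\Lambda$-pair with $[Y^+]\subset\mathcal Y^+$ and $[Y^-]\subset\mathcal Y^-$.
\end{proposition}

\begin{proof}
Take a compact neighborhood $\mathcal N$ of $\mathcal Y^+$, disjoint from $\mathcal Y^-$, with $\Phi_1\mathcal N\subset\inn\mathcal N$. Let $b_0$ be a recurrent point of $\theta_1$ and put $N=\{x\mid(b_0,x)\in\mathcal N\}$. By compactness there is $\varepsilon>0$ such that, along every $\varepsilon$-word, $(b_j,x)\in\mathcal N$ implies $(b_{j+1},g_jx)\in\inn\mathcal N$. In particular, the product of every closed $\varepsilon$-word at $b_0$ maps $N$ into $\inn N$.

Let $V$ be the $\delta$-neighborhood of $\Lambda$, with $\delta$ from Lemma \ref{lem:real}. It is convex, and by Lemma \ref{lem:exist} it satisfies the assumption of Proposition \ref{prop:cont}. Lemma \ref{lem:Q}(i) with $w_k=1$ provides a closed $\varepsilon$-word at $b_0$ whose product has hyperbolic part $c\exp(nH_0)c^{-1}$, where $(b_0,c)\in Q$ and $H_0\in V$. Let $(Y^+,Y^-)$ be the $H_0$-pair which Lemma \ref{lem:exist} gives for this $c$. By Proposition \ref{prop:cont} it is an $H$-pair for all $H\in\Lambda$, and hence $Z^0$-invariant.

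The sets
\[
\{(b,q)\in Q\mid\{b\}\times qY^+\subset\mathcal N\}\quad\text{and}\quad
\{(b,q)\in Q\mid(\{b\}\times qY^-)\cap\inn\mathcal N=\varnothing\}
\]
are closed and $Z^0$-invariant, and both contain $(b_0,c)$. They are mapped into their interiors by $\Phi_1$ and $\Phi_{-1}$, respectively. By Lemma \ref{lem:Q}(ii) both equal $Q$.

The sets $ZY^\pm$ are closed, since $Z/Z^0$ is finite. We have shown that $[ZY^\pm]$ is disjoint from $\mathcal Y^\mp$, so (C1) gives $[ZY^\pm]\subset\mathcal Y^\pm$. In particular $ZY^+\cap ZY^-=\varnothing$. Now (C1), applied to the flow $\exp(tH_0)$, yields $ZY^\pm=Y^\pm$.
\end{proof}

\section{The finest Morse decomposition}\label{sec:finite}

In this section $G$ is arbitrary and $X\subset\PP W$ is a projective $G$-space. We describe the $\Lambda$-pairs by a finite graph and deduce the first main theorem.

Denote by $X^H$ and $X^\fa$ the fixed point sets of $\exp(\R H)$ and of $A$. They are semialgebraic and hence have finitely many connected components. For $x\in X$ put $x_H^\pm=\lim_{t\to\pm\infty}\exp(tH)x\in X^H$. Choose an inner product on $W$ for which $\fa$ acts symmetrically. The function $[v]\mapsto\langle Hv,v\rangle/\langle v,v\rangle$ increases strictly along nonconstant trajectories of $\exp(tH)$ and takes finitely many values on $X^H$. Therefore the chain recurrent components of this flow are the components of $X^H$.

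If $H_*$ separates the weights of $W$, then $X^{H_*}=X^\fa$. Taking limits under $\exp(tH_*)$ shows that every component of every set $X^H$ contains a component of $X^\fa$.

\begin{definition}
The vertices of the graph $\Gamma$ are the components of $X^\fa$. There is an arrow from $F$ to $F'$ in each of the following two cases.

(i) For some $H\in\Lambda$ and $x\in X$, the component of $X^H$ through $x_H^-$ contains $F$ and the component through $x_H^+$ contains $F'$.

(ii) $F'=mF$ for some $m\in C\cap Z$.

\noindent A set of vertices is closed if no arrow leaves it. A class is a strongly connected component of $\Gamma$.
\end{definition}

Points $x\in X^H$ are allowed in (i). So for $H\in\Lambda$ all vertices in a component of $X^H$ belong to the same class. We say that the points of this component belong to that class.

\begin{lemma}\label{lem:graph}
(i) Assigning to a $\Lambda$-pair the vertices contained in $Y^+$ is a bijection onto the closed sets of vertices.

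(ii) For a class $\Sigma$ and $H\in\Lambda$, the set
\[
M_\Sigma=\{x\in X\mid x_H^-\text{ and }x_H^+\text{ belong to }\Sigma\}
\]
is the intersection, over all $\Lambda$-pairs, of the member which contains the vertices of $\Sigma$. In particular, it is closed, $Z$-invariant and independent of $H$.

(iii) A point lies in $Y^+\cup Y^-$ for all $\Lambda$-pairs if and only if it lies in some $M_\Sigma$.
\end{lemma}

\begin{proof}
(i) By (C4), the $H$-pairs correspond bijectively to the sets of vertices which are closed under the arrows defined by $H$. So a $\Lambda$-pair gives a closed set and is determined by it. Conversely, a closed set $\mathcal S$ gives an $H$-pair for each $H\in\Lambda$. By Lemma \ref{lem:open}(ii) this pair is locally constant in $H$, hence constant on $\Lambda$, and therefore $Z^0$-invariant. An element $m\in C\cap Z$ permutes $\mathcal S$, and so it preserves the pair. Since $Z=(C\cap Z)Z^0$, we obtain a $\Lambda$-pair.

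(ii) By (C4), $M_\Sigma$ is contained in the intersection. Conversely, let $x$ lie in the intersection, and let $\mathcal S$ be the set of vertices reachable from $\Sigma$. Both $\mathcal S$ and $\mathcal S\setminus\Sigma$ are closed. The two corresponding pairs show that the class of $x_H^-$ is contained in $\mathcal S$ and that the class of $x_H^+$ is not contained in $\mathcal S\setminus\Sigma$. An arrow leads from the first class to the second. Hence both equal $\Sigma$.

(iii) By (C4) and (i), the first condition means that no closed set separates the classes of $x_H^-$ and $x_H^+$. This holds exactly when the two classes coincide.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $G$ be the identity component of a real linear algebraic group, let $X$ be a projective $G$-space, and let $\Phi$ be the flow on $B\times X$ defined by a continuous $G$-valued cocycle over a chain transitive flow on a compact metric space $B$.

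(i) Every bundle $[M_\Sigma]$ is contained in a chain recurrent component of $\Phi$, and every chain recurrent component contains such a bundle.

(ii) The flow $\Phi$ has a finest Morse decomposition. The number of Morse sets is at most the number of classes of $\Gamma$, and hence at most the number of connected components of $X^\fa$.

(iii) For every $G$ and $X$ the last bound is attained by some flow.
\end{theorem}

\begin{proof}
(i) By Proposition \ref{prop:incl} and Lemma \ref{lem:graph}(ii), the set $[M_\Sigma]$ is contained in one member of each pair of $\Phi$. By (C3) it lies in a single chain recurrent component.

Now take any chain recurrent component. It contains a point $(b,qy)$, with $(b,q)\in Q$, which is recurrent for $\Phi_1$. Choose $n_k\to\infty$ with $\Phi_{n_k}(b,qy)\to(b,qy)$. By local triviality there are points $(\theta_{n_k}b,q_k)\in Q$ converging to $(b,q)$. The points $q_k^{-1}\varphi(n_k,b)qy$ lie in the orbit $Zy$ and converge to $y$. By (G4) there are $w_k\to1$ in $Z$ such that
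\[
z_k=w_kq_k^{-1}\varphi(n_k,b)q
\]
fixes $y$. By (G1) the hyperbolic part of $z_k$ fixes $y$ as well. Lemma \ref{lem:Q}(i) now shows that $y\in ZX^{H_k}$, where, along a subsequence, $H_k\to H\in\Lambda$.

Weights which differ at $H$ also differ at $H_k$ for large $k$, so $X^{H_k}\subset X^H$. Thus $y\in ZX^H\subset\bigcup_\Sigma M_\Sigma$. The given component meets some $[M_\Sigma]$, and hence contains it.

(ii) This follows from (i).

(iii) Let $B$ be a point and $\varphi(t)=\exp(tH_*)$.
\end{proof}

\section{Classification of the attractors}\label{sec:main}

In this section we give conditions under which every $\Lambda$-pair produces an attractor of $\Phi$. The difficulty lies in the unipotent part of the cocycle, which may grow exponentially. The first lemma concentrates it at boundedly many times, at a cost which is only polynomial. In the abelian case it is Carath\'{e}odory's elimination argument.

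\begin{lemma}\label{lem:sparse}
Let $\mathfrak v$ be an abelian Lie algebra over $\mathbb K=\R$ or a nilpotent Lie algebra over $\mathbb K=\mathbb C$, of finite dimension. There are constants $s$ and $c$ with the following property. For all $n$ and $\zeta_1,\dots,\zeta_n\in\mathfrak v$ there are $t_1,\dots,t_n\in\mathbb K$, fewer than $s$ of them nonzero, such that $|t_j|\le cn^c$ and, in the simply connected group,
\[
\exp(\zeta_1)\cdots\exp(\zeta_n)=\exp(t_1\zeta_1)\cdots\exp(t_n\zeta_n).
\]
\end{lemma}

\begin{proof}
Let $r$ be the nilpotency class and $s=r\dim\mathfrak v+1$. First suppose that $n=s$. With $\tilde\zeta_j=\Ad(\exp\zeta_1\cdots\exp\zeta_{j-1})\zeta_j$ we have, for $v\in\mathbb K^s$,
\[
\prod_{j=1}^s\exp((1+v_j)\zeta_j)=\prod_{j=1}^s\exp(v_j\tilde\zeta_j)\cdot\prod_{j=1}^s\exp\zeta_j .
\]
By the Campbell--Hausdorff formula, the logarithm of the first product on the right is a polynomial in $v$ of degree at most $r$ without constant term. Setting each of its homogeneous parts equal to zero gives at most $s-1$ scalar homogeneous equations in $s$ unknowns. They have a nonzero solution, because either they are linear or $\mathbb K=\mathbb C$. Scale this solution so that a coordinate of maximal modulus equals $-1$. Then one factor disappears, the product is unchanged, and $|1+v_j|\le2$ for all $j$.

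If there are $m\ge s$ factors, apply this simultaneously to $\lfloor m/s\rfloor$ disjoint blocks of consecutive factors. At most $(1-\frac1{2s})m$ factors remain, and the moduli of the coefficients are at most doubled. After $O(1+\log n)$ rounds fewer than $s$ factors are left.
\end{proof}

The polynomial cost will be absorbed by exponential attraction. Call $H\in\fa$ \emph{integral} if all weights of $W$ take integer values at $H$. Since $W$ is rational, the positive multiples of integral elements are dense in $\fa$.

\begin{lemma}\label{lem:rate}
Let $X$ be projective, let $H$ be integral, and let $(Y^+,Y^-)$ be an $H$-pair of nonvoid sets. There is $c>0$ such that, for all large $t$ and all $x\in X$,
\[
\dist(x,Y^-)\ge e^{-ct}\quad\text{implies}\quad\dist(\exp(tH)x,Y^+)\le e^{-ct}.
\]
\end{lemma}

\begin{proof}
The maps $x\mapsto x_H^\pm$ are semialgebraic, so by (C4) the sets $Y^\pm$ are semialgebraic. The map $(\rho,x)\mapsto\exp((\log\rho)H)x$ is semialgebraic too. For $\eta>0$ let $f(\eta)$ be the infimum of all $\rho_0\ge1$ such that
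\[
\dist(\exp((\log\rho)H)x,Y^+)\le\eta\quad\text{whenever }\rho\ge\rho_0\text{ and }\dist(x,Y^-)\ge\eta .
\]
The function $f$ is finite by the definition of a pair, and semialgebraic by the Tarski--Seidenberg theorem. Semialgebraic functions of one variable grow at most polynomially \cite[Section 2.6]{BCR}. Hence $f(\eta)<\eta^{-p}$ for some $p>0$ and all small $\eta$. Take $c=1/p$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Phi$ be the flow on $B\times X$ defined by a continuous $G$-valued cocycle over a chain transitive flow on a compact metric space $B$. Suppose that one of the following conditions holds.

(a) $G$ is reductive and acts continuously on the compact metric space $X$.

(b) The unipotent radical of $G$ is abelian and $X$ is a projective $G$-space.

(c) $G$ is a connected complex linear algebraic group, regarded as a real group, and $X$ is a projective $G$-space.

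\noindent Then the attractor-repeller pairs of $\Phi$ are exactly the pairs $([Y^+],[Y^-])$, where $(Y^+,Y^-)$ is a $\Lambda$-pair.

If $X$ is projective, the finest Morse decomposition of $\Phi$ consists of the bundles $[M_\Sigma]$, one for each class $\Sigma$ of $\Gamma$. The relation $[M_\Sigma]\preceq[M_{\Sigma'}]$ holds if and only if a directed path in $\Gamma$ leads from $\Sigma$ to $\Sigma'$.
\end{theorem}

\begin{proof}
Let $(Y^+,Y^-)$ be a $\Lambda$-pair. We verify (\ref{eq:pair}) for $([Y^+],[Y^-])$ and integer times, which suffices by (C2). We may assume that both sets are nonvoid. Fix a compact set $Q_0\subset Q$ which projects onto $B$. Expressing points in frames from $Q_0$, we have to prove the following assertion. If $n_k\to\infty$, $x_k\to x\notin Y^-$ and
\[
z_k=q_k'^{-1}\varphi(n_k,b_k)q_k\quad\text{with }(b_k,q_k),(\theta_{n_k}b_k,q'_k)\in Q_0,
\]
then $\dist(z_kx_k,Y^+)\to0$ along a subsequence.

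\textbf{Step 1:} Assume (a). By Theorem \ref{thm:red}(i), $z_k\in(K\cap Z)\exp(n_kH_k)(K\cap Z)$ for large $k$, where $H_k=\kappa(z_k)/n_k$. By Proposition \ref{prop:spec} and (\ref{eq:kappa}) we may suppose that $H_k\to H\in\Lambda$. The compact group $K\cap Z$ preserves $Y^\pm$, so the assertion follows from Lemma \ref{lem:open}(ii).

\textbf{Step 2:} Now assume (b) or (c). Call a sequence $(y_k)$ in $X$ \emph{far from $Y^-$} if $\log\dist(y_k,Y^-)=o(n_k)$. Call it \emph{close to $Y^+$} if $\dist(y_k,Y^+)\le e^{-cn_k}$ for some $c>0$ and all large $k$. The second property implies the first. A sequence $(g_k)$ in $Z$ is \emph{negligible} if its norms on $W$ satisfy $\log(\|g_k\|\,\|g_k^{-1}\|)=o(n_k)$. It is \emph{contracting} if it maps every sequence far from $Y^-$ to a sequence close to $Y^+$.

An element $g\in Z$ preserves $Y^\pm$, and both $g$ and $g^{-1}$ have Lipschitz constant at most $2\|g\|\,\|g^{-1}\|$ on $\PP W$. Hence negligible sequences preserve both properties of $(y_k)$. It follows that a product of a fixed number of negligible or contracting sequences is contracting if at least one factor is contracting.

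We claim that $\exp(m_kH_k)$ is contracting if $H_k\to H\in\Lambda$ and $m_k/n_k$ has a positive finite limit. By Lemma \ref{lem:open}(ii), the elements $H'$ for which $(Y^+,Y^-)$ is an $H'$-pair form an open cone containing $H$. So $H$ is a nonvoid finite sum $\sum_ip_iH^{(i)}$ with $p_i>0$ and integral elements $H^{(i)}$ of this cone. In
\[
\exp(m_kH_k)=\exp(m_k(H_k-H))\prod\nolimits_i\exp(m_kp_iH^{(i)})
\]
the first factor is negligible, and the others are contracting by Lemma \ref{lem:rate}. This proves the claim.

\textbf{Step 3:} Choose frames in $Q_0$ at all integer times along the trajectory of $b_k$. With $n=n_k$ this gives
\[
z_k=\exp(\zeta_1)l_1\cdots\exp(\zeta_n)l_n ,
\]
where the factors are numbered backwards in time, and $\zeta_j\in\fu_0$ and $l_j\in L\cap Z$ lie in compact sets independent of $k$. Equivalently,
\[
z_k=\prod_{j=1}^n\exp\big(\Ad(l_1\cdots l_{j-1})\zeta_j\big)\cdot l_1\cdots l_n .
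\]
In case (b) the algebra $\fu_0$ is abelian. In case (c) it is complex, because $L$ acts complex linearly on $\fu$. So Lemma \ref{lem:sparse} applies to the first product. Moving the factors $l_j$ back, we obtain
\[
z_k=\exp(t_1\zeta_1)l_1\cdots\exp(t_n\zeta_n)l_n ,
\]
where fewer than $s$ coefficients $t_j$ are nonzero and $|t_j|\le cn^c$.

Thus $z_k$ is a product of fewer than $s$ unipotent factors and at most $s$ blocks $l_i\cdots l_j$. Pass to a subsequence on which the pattern of factors is constant and, for each block, its length $m_k$ divided by $n_k$ converges. The unipotent factors and their inverses have polynomially bounded norm, so they are negligible. Blocks with $m_k/n_k\to0$ are negligible too.

Every other block is the image under $\pi$ of an element of the form (\ref{eq:z}). By Theorem \ref{thm:red}(i) and Proposition \ref{prop:spec} it lies in $(K\cap Z)\exp(m_kH_k)(K\cap Z)$, where $H_k$ converges to a point of $\Lambda$ along a further subsequence. By Step 2 it is contracting. At least one such block exists, since the lengths add up to $n_k$. Hence $(z_k)$ is contracting, and the assertion follows.

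\textbf{Step 4:} Conversely, let $(\mathcal Y^+,\mathcal Y^-)$ be a pair of $\Phi$. Proposition \ref{prop:incl} gives a $\Lambda$-pair with $[Y^\pm]\subset\mathcal Y^\pm$. We now know that $([Y^+],[Y^-])$ is a pair. Since $\mathcal Y^\pm$ is disjoint from $[Y^\mp]$, (C1) gives $\mathcal Y^\pm=[Y^\pm]$.

For projective $X$, the statements on the Morse sets and their order follow from (C3), (C4) and Lemma \ref{lem:graph}.
\end{proof}

\begin{remark}
Conditions (b) and (c) on the group enter only through Lemma \ref{lem:sparse}. Its proof does not extend to real nonabelian algebras, since equations of even degree need not have nonzero real solutions. We do not know whether Theorem \ref{thm:main} holds for all real groups and projective fibers. Theorem \ref{thm:finite} does not depend on this question.
\end{remark}

\section{Applications and examples}\label{sec:ex}

In this section the two theorems are applied to three classes of flows, and the graph $\Gamma$ is computed in some examples.

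\subsection{Affine flows, holomorphic flows and control systems}

An affine flow on $B\times\R^d$ in the sense of \cite{CS} defines a cocycle with values in $G=L\ltimes\R^d$. Here $L$ may be any connected reductive algebraic subgroup of $\mathrm{GL}(d,\R)$ which contains the values of the linear part. The choice $L=\mathrm{GL}(d,\R)^0$ is always possible.

\begin{corollary}
On every projective $(L\ltimes\R^d)$-space, an affine flow with chain transitive base induces a flow whose finest Morse decomposition consists of locally trivial bundles. Their number, their fibers $M_\Sigma$ and their order depend only on the linear part.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main}(b) applies, and $\Lambda$ and $Z$ depend only on $\pi\circ\varphi$.
\end{proof}

The next statement does not refer to a group. For $X=\mathbb{CP}^{d-1}$ it gives Selgrade's bound $d$.

\begin{corollary}
Let $X$ be a connected complex projective manifold with $b_1(X)=0$. Let $\Phi$ be a continuous flow on $B\times X$ which covers the chain transitive flow $\theta$ and is holomorphic on the fibers. Then $\Phi$ has at most $\sum_ib_i(X)$ chain recurrent components, and each of them is a locally trivial bundle over $B$.
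\end{corollary}

\begin{proof}
The cocycle takes values in $G=\mathrm{Aut}(X)^0$. Since $H^1(X,\mathcal O)=0$, the Picard group is discrete, and $G$ fixes the class of a very ample line bundle. In the corresponding embedding $X\subset\mathbb{CP}^{m-1}$, the group $G$ is the identity component of the stabilizer of $X$ in $\mathrm{PGL}(m,\mathbb C)$. So it is a complex linear algebraic group. The Veronese map into the projective space of $\mathrm{Sym}^m\mathbb C^m\otimes\det^{-1}$, followed by $v\mapsto vv^*$, realizes $X$ as a projective $G$-space. Thus Theorem \ref{thm:main}(c) applies.

The set $X^\fa$ is the fixed point set of the compact torus $\exp(i\fa)$. The sum of the rational Betti numbers of the fixed point set of a torus is at most that of the manifold \cite[Chapter III]{Bre}. This gives the bound.
\end{proof}

Elements $\zeta_0,\dots,\zeta_m$ of the Lie algebra of $G$ define the control system
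\begin{equation}\label{eq:control}
\dot x(t)=\Big(\zeta_0+\sum_{i=1}^mu_i(t)\zeta_i\Big)\cdot x(t),\qquad u(t)\in\Omega,
\end{equation}
on every $G$-manifold. Let $\Omega\subset\R^m$ be a compact convex neighborhood of the origin. With the weak$^*$ topology, the space $\mathcal U$ of controls is compact and metrizable, and the shift on it is chain transitive. The control flow is given by a continuous $G$-valued cocycle over $\mathcal U$. On a compact manifold the chain control sets are the projections of the chain recurrent components of this flow; see \cite[Chapter 4]{CK00}. Hence Theorems \ref{thm:finite} and \ref{thm:main} give the following result, which requires no accessibility condition.

\begin{corollary}
Let $X$ be a projective $G$-space which is a smooth manifold. The number of chain control sets of (\ref{eq:control}) on $X$ is at most the number of components of $X^\fa$. If $U$ is abelian or $G$ is complex, the chain control sets are the projections to $X$ of the bundles $[M_\Sigma]$.
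\end{corollary}

\subsection{Examples}

We begin with the fiber studied in \cite{CS}.

\begin{example}
Let $G=\mathrm{GL}(d,\R)^0\ltimes\R^d$ act on the projective Poincar\'{e} space $\PP^d$. Then $\Lambda\subset\{h_1\ge\dots\ge h_d\}$. The vertices of $\Gamma$ are the origin $e_0$, with weight $h_0=0$, and the points $e_1,\dots,e_d$ at infinity on the coordinate axes. There is an arrow from $e_i$ to $e_j$ if and only if $h_i\le h_j$ at some point of $\Lambda$.

Divide $\{1,\dots,d\}$ into maximal intervals $J$ within which all differences $h_i-h_{i+1}$ are neutral. These are the classes for the equator $\PP^{d-1}$, and they give the Selgrade bundles of the linear part. On $\PP^d$ the vertex $e_0$ forms one class with those intervals $J$ for which some $h_i$, $i\in J$, is neutral. The other intervals remain separate classes. This recovers the central Selgrade bundle of \cite{CS} and gives its dimension as $1+\sum|J|$, where the sum runs over the intervals joined to $e_0$.
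\end{example}

The next example shows that restricting the Selgrade decomposition of the ambient space loses information.

\begin{example}\label{ex:product}
Consider $\dot x_i=(\frac32+u_i(t))x_i+1$ with $|u_i(t)|\le\frac12$, $i=1,2$, on the Segre quadric $X=\PP^1\times\PP^1\subset\PP^3$. Take for $L$ the positive diagonal matrices, so that $\Lambda=[1,2]^2$. The four vertices have the weights $0$, $h_1$, $h_2$ and $h_1+h_2$. For every $H\in\Lambda$ the set $X^H$ consists of these four points, and no trajectory in $X$ joins the two middle ones. So there are four Morse sets on $X$. In $\PP^3$ the line through the middle vertices is pointwise fixed when $h_1=h_2$, and there are only three.
\end{example}

The fiber may be singular and the equation nonlinear.

\begin{example}
For $k\ge1$ and continuous functions $a_1,a_2,c_0,\dots,c_k$ on $B$ consider
\[
\dot x=a_1(\theta_tb)x+\sum_{j=0}^kc_j(\theta_tb)y^j,\qquad \dot y=a_2(\theta_tb)y .
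\]
The structure group is $(\R_{>0})^2\ltimes\R^{k+1}$. Compactify the plane by the closure $X$ of the image of $(x,y)\mapsto[x:1:y:\dots:y^k]$, which is the cone over a rational normal curve. The set $X^\fa$ consists of three points with the weights $h_1$, $0$ and $kh_2$, and any two of them are joined by the closure of a one dimensional $A$-orbit. By Theorem \ref{thm:main}(b) there are at most three Morse sets, whatever the degree $k$. There are exactly three if and only if none of the forms $h_1$, $h_2$ and $h_1-kh_2$ is neutral. The intermediate resonances $h_1=jh_2$, $0<j<k$, have no effect on this number.

If a forcing term $f(\theta_tb)$ is added to the second equation, the unipotent radical becomes nonabelian. The bound three still holds by Theorem \ref{thm:finite}.
\end{example}

Finally, for groups which are not reductive the assumption that $X$ is projective cannot be omitted.

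\begin{example}
Let the unipotent group $G=\R$ act by translations on $X=[-\infty,\infty]$, the closed Poincar\'{e} hemisphere in dimension one. Here $\fa=0$, and $X^\fa=X$ is connected. The equations $\dot x=0$ and $\dot x=1$ have the same $\Lambda$ and $Z$. The first is chain transitive on $X$, while the second has two chain recurrent components. So the conclusions of both theorems fail for this action. On the projective line the two end points are identified, and both flows are chain transitive.
\end{example}

\end{document}
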